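# Functional single index expectile regression for spatial data with an unknown index: the univariate rate under polynomial mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a conditional expectile $g(\langle\theta,x\rangle)$ from $n$ sites of a random field when both the bounded $\beta$-Hölder link $g$ and the infinite-dimensional index $\theta$ are unknown. The field satisfies the usual spatial strong mixing condition, imposed on arbitrary finite sets of sites, with polynomial decay. If the response has four moments and the curve has two, a polynomial $L^1$ rate is attainable for every mixing exponent, with no smoothness of the index. If the index is regular enough and the mixing and moment exponents exceed explicit thresholds, the univariate minimax rate $n^{-\beta/(2\beta+1)}$ is attained almost completely. The main tool is a maximal inequality that controls $M$ bounded empirical suprema at a cost linear in $\log M$, although each may have only polynomial tails. We also show that, among $M$ bounded candidates with $M$ at least a large power of $n$, selection costs $\log M/\sqrt n$ in the worst case, rather than the $\sqrt{\log M/n}$ of independent data. This holds up to logarithms and a power of $n$ whose exponent vanishes as the mixing and moment exponents grow.

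**Keywords:** functional spatial data; functional index; expectile; strong mixing; maximal inequality; minimax rate; almost complete convergence

**Mathematics Subject Classification:** 62G08, 62R20, 60G60, 60E15

## 1. Introduction

In finance and in the environmental sciences, curves are often recorded at many dependent sites. Fully nonparametric regression on a curve typically converges at a logarithmic rate. Functional single index regression (FSIR) [1] avoids this by letting the curve act through one projection $\langle\theta,X\rangle$. The gain is only useful if $\theta$ can be learned. For independent data, cross-validation of the index is studied in [2], and polynomial rates with unknown index and link are proved in [3]. For vector covariates, the univariate rate is obtained by aggregation in [4].

Expectiles [5] are the only elicitable law-invariant coherent risk measures [6]. Chikr Elmezouar et al. [7] combine them with the FSIR structure on a polynomially mixing random field. They prove an almost complete rate for a kernel estimator at a *given* index. In practice they select the index from a grid, a step their theorem does not cover, and they examine the effect of spatial dependence numerically. Two questions remain. Does the FSIR structure still remove the curse of dimensionality when the index is estimated from spatial data? And what does the dependence cost?

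The obstacle is that a net of the index space has exponentially many elements, whereas a sum of polynomially mixing variables may have polynomial tails. A union bound therefore fails. Under absolute regularity ($\beta$-mixing), coupling with independent blocks resolves the difficulty [8, 9], but strong ($\alpha$-) mixing gives no such dimension-free coupling. Accordingly, the empirical process theorems for polynomially $\alpha$-mixing sequences in [10, 11] restrict the bracketing *numbers*. The recent theorem of [12] restricts only their logarithms, but assumes geometric mixing.

This paper answers both questions.

- The curse of dimensionality is removed under every polynomial mixing rate (Theorem 2).
- Under explicit regularity, mixing and moment conditions, the rate is the one that is optimal for independent data and a known index (Theorem 1).
- In the worst case, dependence squares the complexity of model selection: $\log M$ becomes $(\log M)^2$, up to the factors displayed in Theorem 3.

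The upper bounds rest on Proposition 3.2, which replaces the union bound. We split separated blocks of sites into two random halves. Each half forms the square roots of normalized exponential weights on the candidates. If some candidate deviates strongly, the two resulting vectors have a large inner product on average. Mixing shows that this is rare, however many candidates there are.

Several ingredients are borrowed. Random splitting was used for moment inequalities under a maximal correlation condition in [13]. The dimension-free covariance inequality comes from [14]. The square root map is modelled on Matoušek's extrapolation argument for expanders [15]. Our estimator follows the construction from tests in [16], and the random signs in Lemma 1 are a device of Rio [17]. We know of no earlier version of Proposition 3.2 under polynomial $\alpha$-mixing.

Section 2 presents the model and the estimator. Section 3 states the main results, Section 4 discusses the cost of dependence, and Section 5 concludes. The proofs are in the Appendix.

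## 2. Materials and methods

### 2.1. Spatio-functional framework

Let $\mathcal F$ be an infinite-dimensional separable Hilbert space with orthonormal basis $(e_j)$. We observe $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\in\mathcal F\times\mathbb R$ on a set $I\subset\mathbb Z^N$ of $n\ge3$ sites. Every $Z_{\mathbf i}$ has the law $P$ of $Z=(X,Y)$. We write $P_n$ for the empirical measure, $|E|$ for the cardinality of $E$, and $\|f\|_1=\int|f(x)|\,dP$.

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal A')$ be the supremum of $|\Pr(F\cap F')-\Pr(F)\Pr(F')|$ over $F\in\mathcal A$ and $F'\in\mathcal A'$. With $\mathcal B(E)=\sigma(Z_{\mathbf i}:\mathbf i\in E)$, the mixing condition is
$$\alpha(\mathcal B(E),\mathcal B(E'))\le A\,|E\cup E'|\operatorname{dist}(E,E')^{-\delta}\quad\text{for all disjoint nonempty }E,E'\subset I.\tag{2.1}$$
Here $A\ge1$, $\delta>0$, and the distance is Euclidean. When $Y$ has $p\ge4$ moments, we put
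$$\kappa=\frac{3N}{\delta}+\frac1{2(p-1)},\qquad \tau=n^{1/(2(p-1))}.$$

### 2.2. The FSIR structure and the estimator

Fix $q\in(0,1)$. Let $V(u)=qu$ for $u>0$ and $V(u)=(1-q)u$ otherwise. The conditional expectile $\xi_q(x)$ is the unique zero of $t\mapsto\mathbb E[V(Y-t)\mid X=x]$. The FSIR structure is
$$\xi_q(X)=g(\langle\theta,X\rangle)\ \text{ a.s.},\qquad\|\theta\|\le1.\tag{2.2}$$
Under (2.2), $\xi_q(X)$ is also the expectile of $Y$ given $\langle\theta,X\rangle$, which is the target in [7].

Write $[u]_a=\max(-a,\min(u,a))$. Fix $B\ge1$ and an integer $r\ge1$. A *model of size $K$* is a nonempty set of functions
$$f=\sum_{j=1}^K\mathbf 1_{D_j}\Big[\sum_{t=1}^ra_{jt}\psi_{jt}\Big]_B,\qquad a_{jt}\in[-B,B]\cap n^{-1}\mathbb Z,$$
which share a measurable partition $(D_j)$ of $\mathcal F$ and measurable functions $\psi_{jt}$.

Take finitely many models $\mathcal S_k$, with sizes $K_k$ and weights $\Delta_k$ such that $\sum_ke^{-\Delta_k}\le1$. Define
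$$\operatorname{pen}_k=c_*\Big\{\sqrt{K_k/n}+n^{\kappa-1}K_k\log^3n+n^{\kappa-1/2}(\Delta_k+\log n)\Big\},\qquad \operatorname{pen}(f)=\min_{k:\,f\in\mathcal S_k}\operatorname{pen}_k.$$
The constant $c_*$ depends only on $(N,A,B,\delta,p,r)$ and is fixed in the Appendix. With $\operatorname{sign}0=0$, two candidates are compared through
$$\Gamma_{f,f'}(x,y)=\operatorname{sign}\big(f'(x)-f(x)\big)\,V\Big([y]_\tau-\frac{f(x)+f'(x)}2\Big).$$
The estimator $\widehat\xi_q$ minimizes
$$\operatorname{crit}(f)=\max_{f'}\{P_n\Gamma_{f,f'}-\operatorname{pen}(f')\}+\operatorname{pen}(f),\tag{2.3}$$
where $f$ and $f'$ range over $\bigcup_k\mathcal S_k$.

The *single index collection* has one model for each $K,d\in\{1,\dots,n\}$ and $c\in([-1,1]\cap n^{-2}\mathbb Z)^d$. Put $U_c(x)=\sum_{j\le d}c_j\langle x,e_j\rangle$. Cut $(-\pi/2,\pi/2)$ into $K$ equal intervals, and let $u_j$ be the tangent of the $j$th midpoint. Let $D_j$ be the set on which $\arctan U_c$ lies in the $j$th interval. The model contains all the functions above with
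$$\psi_{jt}=(U_c-u_j)^{t-1},$$
and its weight is $\Delta=2\log n+d\log(3n^2)$.

## 3. Results

We use the following conditions.

**(H1)** The $Z_{\mathbf i}$ have the common law $P$ and satisfy (2.1).

**(H2)** $\mathbb E|Y|^p\le A$ for some $p\ge4$.

**(H3)** The structure (2.2) holds. For some $\beta>0$, the function $g$ and its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$. The last of these is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

**(H4)** $\mathbb E\|X\|\le A$, $\mathbb E|\langle\theta,X\rangle|^{2\beta}\le A$ and, for some $s>0$ and all $d\ge1$,
$$\mathbb E\Big|\sum_{j>d}\langle\theta,e_j\rangle\langle X,e_j\rangle\Big|\le Ad^{-s}.$$

Throughout, $C$ denotes a constant that depends only on the fixed numerical parameters. It does not depend on $I$, the collection of models, or the law of the field.

### 3.1. Comments on the assumptions

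Conditions (2.1)–(2.3) of [7], which are of the type used in [18], imply (H1). The sets $E$ and $E'$ may interlace, and our proofs use this. For $N=1$, we claim nothing under Rosenblatt's past–future condition alone. The last part of (H4) holds if either the index or the curves have Sobolev regularity $s$ in the basis $(e_j)$. We need no small ball condition and no joint densities.

**Theorem 1.** *Assume (H1)–(H4), $\kappa<1/2$ and $\beta\le r$. Put $\nu=s\min(\beta,1)$. With probability at least $1-Cn^{-2}$, the estimator built on the single index collection satisfies*
$$\|\widehat\xi_q-\xi_q\|_1\le C\Big\{n^{-\frac{\beta}{2\beta+1}}+\big(n^{\kappa-1}\log^3n\big)^{\frac{\beta}{\beta+1}}+\big(n^{\kappa-1/2}\log n\big)^{\frac{\nu}{\nu+1}}\Big\}.\tag{3.1}$$
*In particular, the right side is $O(n^{-\beta/(2\beta+1)})$ when*
$$\nu>2\beta\quad\text{and}\quad\kappa<\frac1{2\beta+1}\min\Big\{\beta,\ \frac{\nu-2\beta}{2\nu}\Big\}.\tag{3.2}$$

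On rectangles, $n=n_1\cdots n_N$, and $n^{-2}$ is summable over $(n_1,\dots,n_N)$. The convergence is therefore almost complete, as in [7]. Apart from the bound $\beta\le r$, the estimator uses neither $\beta$ nor $s$.

Under (3.2) the rate is minimax. Indeed, the assumptions allow independent data with $\theta=e_1$, $X=Ue_1$, $U$ uniform on $[0,1]$, and $Y$ equal to $g(U)$ plus a Gaussian error with zero $q$-expectile. In that submodel, $n^{-\beta/(2\beta+1)}$ is the optimal $L^1$ rate [19].

The next theorem requires neither regularity of the index nor a lower bound on $\delta$.

**Theorem 2.** *Assume (H1) with any $\delta>0$, (H2), (H3) with $\beta\le1$, and $\mathbb E\|X\|^2\le A$. There is a randomized estimator $\widetilde\xi_q$ such that*
$$\mathbb E\|\widetilde\xi_q-\xi_q\|_1\le Cn^{-a\beta/24},\qquad a=\min\{1/3,\ \delta/(36N)\}.$$

Both theorems follow from an oracle inequality, which does not assume (2.2).

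**Proposition 3.1.** *Assume (H1), (H2) and $\kappa<1/2$. For any finite collection of models, with probability at least $1-Cn^{-2}$,*
$$\|\widehat\xi_q-\xi_q\|_1\le C\min_k\Big\{\min_{f\in\mathcal S_k}\|f-\xi_q\|_1+\operatorname{pen}_k\Big\}.$$

In the next statement, the $Z_{\mathbf i}$ may take values in any measurable space. For $J\subset I$ and bounded measurable $\phi$, put
$$S_J(\phi)=\sum_{\mathbf i\in J}\{\phi(Z_{\mathbf i})-P\phi\},\qquad v(\phi)=\sum_{\mathbf i,\mathbf i'\in I}\big|\operatorname{Cov}(\phi(Z_{\mathbf i}),\phi(Z_{\mathbf i'}))\big|.$$

**Proposition 3.2.** *Assume (H1). Let $\ell\ge1$ be an integer and let $u\ge1$. Let $k$ range over a finite set, with $\sum_ke^{-\Delta_k}\le1$, and put $x_k=\Delta_k+u$. Each of the following bounds holds simultaneously for all $k$ with probability at least $1-C(An\ell^{-\delta}+e^{-u})$, where $C$ depends only on $N$.*

*(i) If the $\mathcal C_k$ are finite classes of functions bounded by $H$, and $R_k=\max_{J\subset I}\mathbb E\max_{\phi\in\mathcal C_k}|S_J(\phi)|$, then*
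$$\max_{\phi\in\mathcal C_k}|S_I(\phi)|\le C\big\{R_k+H\sqrt{n\ell^N}\,x_k\big\}.$$

*(ii) If the functions $\phi_k$ are bounded by $H$, then*
$$|S_I(\phi_k)|\le C\big\{\sqrt{v(\phi_k)}\,x_k+H\ell^Nx_k^2\big\}.$$

The mixing term $An\ell^{-\delta}$ appears only once. A union bound would multiply it by the number of candidates.

## 4. Discussion

### 4.1. The cost of spatial dependence

For independent bounded responses, Hoeffding's inequality allows selection among $M$ bounded functions at a cost of order $\sqrt{\log M/n}$. Our penalty is instead linear in $\log M$. No estimator can avoid this.

**Theorem 3.** *(i) Assume (H1), (H2) and $\kappa<1/2$, and let $f_1,\dots,f_M$ be bounded by $B$. There is a selection rule $\widehat f$ such that, with probability at least $1-Cn^{-2}$,*
$$\|\widehat f-\xi_q\|_1\le C\Big\{\min_k\|f_k-\xi_q\|_1+n^{\kappa}\,\frac{\log(nM)}{\sqrt n}\Big\}.$$

*(ii) For every $N$, $\delta>0$ and $q$, there are $c,C>0$ with the following property. Let $I$ be a cube and let $M\ge n^C$. There are $M$ strictly stationary fields on $\mathbb Z^N$, with $|Y|=\|X\|=1$ and a common law of $X$, that satisfy*
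$$\alpha(\mathcal B(E),\mathcal B(E'))\le\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\delta}\tag{4.1}$$
*for all disjoint finite nonempty $E,E'$, and whose conditional expectiles $f_1,\dots,f_M$ obey*
$$\inf_{\widehat f}\max_k\mathbb E_k\|\widehat f-f_k\|_1\ge c\min\Big\{1,\frac{\log M}{\sqrt n\,\log n}\Big\}.$$

Thus consistent selection is possible when $\log M=o(n^{1/2-\kappa})$. It can be impossible when $\log M\ge\sqrt n\log n$, however large the fixed exponent $\delta$ is. For independent bounded data, $\log M=o(n)$ suffices.

### 4.2. Index grids and other large classes

The grid used in [7] has at most $3^{k_0}$ indices, where $k_0$ is the number of basis functions. For a fixed basis, Proposition 3.1 bounds the cost of searching this grid with (2.3) by $Cn^{\kappa-1/2}(k_0+\log n)$. So $k_0$ may grow as a power of $n$. We do not analyse the cross-validation rules of [7] themselves.

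Proposition 3.2 also gives the tightness part of a Donsker theorem for classes with exponentially many brackets.

**Corollary 4.1.** *Let a field on $\mathbb Z^N$ satisfy (H1) on every finite set. Let $\mathcal C$ be a countable class of functions bounded by $1$. Suppose that, for each $\epsilon\in(0,1]$, it is covered by at most $\exp(A\epsilon^{-\gamma})$ brackets of $L^1(P)$ width $\epsilon$, where $0<\gamma<1/2-3N/\delta$. Then, for every $t>0$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sup_{|I|=n}\Pr\Big(\sup_{f,f'\in\mathcal C,\ P|f-f'|\le\eta}|S_I(f-f')|>t\sqrt n\Big)=0.$$

## 5. Conclusions

Under polynomial spatial mixing and the stated moment conditions, the FSIR structure with a bounded Hölder link gives polynomial rates even when the index is estimated. Under (3.2), neither the dependence nor the unknown index changes the optimal rate.

Some questions remain open. The candidates in Theorem 3(ii) have no smoothness bound uniform in $M$, so that result does not show that $\nu>2\beta$ is necessary. The thresholds on $\delta$ and $p$ and the exponent in Theorem 2 are not optimized. Finally, (2.3) requires an exhaustive search and known bounds on the mixing and moment constants.

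## Appendix

We first deduce Theorems 1 and 2 from Proposition 3.1. We then deduce that proposition from Proposition 3.2, whose proof uses none of the preceding results.

**Proof of Theorem 1.** Let $w=\arctan u$ lie in the $j$th interval, whose midpoint is $w_j$. Concavity of the cosine gives $\cos w_j\ge\frac12\cos w$. Hence
$$|u-u_j|=\frac{|\sin(w-w_j)|}{\cos w\cos w_j}\le\frac{\pi(1+u^2)}K.$$
On this cell, take the Taylor polynomial of $g$ at $u_j$, of degree $\lceil\beta\rceil-1$. Round its coefficients towards zero to $n^{-1}\mathbb Z$, and apply $[\cdot]_B$. The resulting function $g_K$ satisfies
$$|g(u)-g_K(u)|\le C\min\{1,((1+u^2)/K)^\beta\}+r/n.$$

Put $U=\langle\theta,X\rangle$. Let $U'$ be any random variable, and put $\epsilon=\mathbb E|U-U'|$. By Jensen's inequality, $\mathbb E|g(U)-g(U')|\le B\epsilon^{\beta\wedge1}$. Also, $|U'|\le|U|+1$ outside an event of probability at most $\min(1,\epsilon)$. Since $\mathbb E|U|^{2\beta}\le A$, we obtain
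$$\mathbb E|g(U)-g_K(U')|\le C\{K^{-\beta}+\epsilon^{\beta\wedge1}+n^{-1}\}.\tag{A.1}$$

Let $c_j$ be $\langle\theta,e_j\rangle$ rounded towards zero to $n^{-2}\mathbb Z$. By (H4), $\mathbb E|U-U_c(X)|\le A(d^{-s}+n^{-1})$. Proposition 3.1 and (A.1) now bound the error, for all $K,d\le n$, by
$$C\big\{K^{-\beta}+\sqrt{K/n}+n^{\kappa-1}K\log^3n+d^{-\nu}+n^{\kappa-1/2}d\log n+n^{-(\beta\wedge1)}\big\}.$$
Choose
$$K=\Big\lceil\min\big\{n^{\frac1{2\beta+1}},(n^{1-\kappa}/\log^3n)^{\frac1{\beta+1}}\big\}\Big\rceil,\qquad d=\Big\lceil(n^{1/2-\kappa}/\log n)^{\frac1{\nu+1}}\Big\rceil.$$
This gives (3.1). If a quantity inside a ceiling is below one, (3.1) is trivial, because the error is at most $2B$. Finally, (3.2) says that both $(1-\kappa)\beta/(\beta+1)$ and $(1/2-\kappa)\nu/(\nu+1)$ exceed $\beta/(2\beta+1)$. □

**Proof of Theorem 2.** We may assume that $n$ is large. Put $L=\lceil n^{1/(2N)}\rceil$ and $m=\lfloor n^a\rfloor$. Some residue class modulo $L$ contains at least $2^{-N}\sqrt n\ge m$ sites of $I$. Keep $m$ of them and label them $1,\dots,m$.

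Since $L^{-\delta}\le m^{-18}$, the relabelled sample satisfies (H1) with $N=1$ and $\delta=18$. It also satisfies (H2) with $p=4$. For this sample, $\kappa=1/3$.

Draw fair signs $\varepsilon_{jk}$, independent of each other and of the data. Set $\zeta_j(x)=\sum_k\varepsilon_{jk}\langle x,e_k\rangle$, with value zero if the series diverges. For each $x$, the series converges almost surely and in $L^4$, with
$$\mathbb E\,\zeta_j(\theta)\zeta_j(x)=\langle\theta,x\rangle,\qquad\mathbb E\,\zeta_j(x)^4\le3\|x\|^4.$$
Let $\widetilde\xi_q$ be the single index estimator computed on the $m$ sites, with $\zeta_j(x)$ in place of $\langle x,e_j\rangle$. Averaging over $X$ and the signs gives
$$\mathbb E\Big|U-\frac1d\sum_{j\le d}\zeta_j(\theta)\zeta_j(X)\Big|\le\sqrt{3A/d}.$$

Let $c_j$ be $[\zeta_j(\theta)/d]_1$ rounded towards zero to $m^{-2}\mathbb Z$. Then $|c_j-\zeta_j(\theta)/d|\le m^{-2}+\zeta_j(\theta)^2/d^2$. By Cauchy–Schwarz, it follows that $\mathbb E|U-U_c(X)|\le Cd^{-1/2}$ for $d\le m$.

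Apply Proposition 3.1 and (A.1) conditionally on the signs, and then apply Jensen's inequality. As the error never exceeds $2B$,
$$\mathbb E\|\widetilde\xi_q-\xi_q\|_1\le C\big\{K^{-\beta}+\sqrt{K/m}+m^{-2/3}K\log^3m+d^{-\beta/2}+m^{-1/6}d\log m\big\}.$$
The choice $K=d=\lceil m^{1/12}\rceil$ gives $Cm^{-\beta/24}$. □

**Proof of Proposition 3.1.** Let $f_0$ minimize $\|f-\xi_q\|_1+\operatorname{pen}(f)$. This function is not random. Put $\ell=\lceil n^{3/\delta}\rceil$, so that
$$n\ell^{-\delta}\le n^{-2},\qquad\tau\ell^N\le2^Nn^\kappa.\tag{A.2}$$
We need the following bound for a single model.

**Lemma 1.** *Under the conditions of Proposition 3.1, for every model $\mathcal S$ of size $K$ and every $J\subset I$,*
$$\mathbb E\max_{f\in\mathcal S}|S_J(\Gamma_{f,f_0})|\le C\{\sqrt{Kn}+Kn^\kappa\log^3n\},$$
*where $C$ depends only on $(N,A,B,\delta,p,r)$.*

Apply Proposition 3.2(i) to $\mathcal C_k=\{\Gamma_{f,f_0}:f\in\mathcal S_k\}$, with $H=\tau+B$ and $u=2\log n$. By Lemma 1 and (A.2), we can fix $c_*\ge1$ so that, with probability at least $1-Cn^{-2}$,
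$$|(P_n-P)\Gamma_{f,f_0}|\le\operatorname{pen}(f)\quad\text{for all }f.\tag{A.3}$$

Let $q_0=\min(q,1-q)$. The slopes of $V$ lie in $[q_0,1]$. Hence $\mathbb E[V(Y-t)\mid X=x]=w(x,t)(\xi_q(x)-t)$ with $q_0\le w\le1$. Moreover,
$$\operatorname{sign}(f_0-f)\Big(\xi_q-\frac{f+f_0}2\Big)=\frac{|f-f_0|}2+\operatorname{sign}(f_0-f)(\xi_q-f_0),$$
and $\mathbb E|Y-[Y]_\tau|\le A\tau^{1-p}=An^{-1/2}$. Therefore
$$P\Gamma_{f,f_0}\ge\frac{q_0}2\|f-f_0\|_1-a_0,\qquad a_0:=\|f_0-\xi_q\|_1+An^{-1/2}.$$

On the event (A.3), the identity $\Gamma_{f_0,f}=-\Gamma_{f,f_0}$ gives $\operatorname{crit}(f_0)\le a_0+\operatorname{pen}(f_0)$. Taking $f'=f_0$ in (2.3) gives
$$\operatorname{crit}(\widehat\xi_q)\ge\frac{q_0}2\|\widehat\xi_q-f_0\|_1-a_0-\operatorname{pen}(f_0).$$
Thus $\|\widehat\xi_q-f_0\|_1\le4q_0^{-1}\{a_0+\operatorname{pen}(f_0)\}$. The triangle inequality and $\operatorname{pen}(f_0)\ge n^{-1/2}$ finish the proof. □

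**Proof of Lemma 1.** The set $J$ inherits (H1). Let $\mathcal D$ consist of $M$ functions bounded by $H$. Apply Proposition 3.2(ii) with weights $\log M$, and integrate the tail bound up to the maximal possible value $2Hn$. By (A.2), the mixing term contributes at most $CH/n$. Hence
$$\mathbb E\max_{\phi\in\mathcal D}|S_J(\phi)|\le C\Big\{\log(eM)\max_{\phi\in\mathcal D}\sqrt{v(\phi)}+H\ell^N\log^2(eM)\Big\}.\tag{A.4}$$

*Chaining within a cell.* Put $p_j=\Pr(X\in D_j)$ and discard the cells with $p_j=0$. Let $\mathcal G_j$ be the set of all the functions $[\sum_ta_{jt}\psi_{jt}]_B$ with coefficients on the grid. Then $|\mathcal G_j|\le(2Bn+1)^r$. For $h,h'\in\mathcal G_j$, define
$$\rho_{h,h'}=\mathbf 1_{D_j}\max\Big\{\mathbf 1_{\{\operatorname{sign}(f_0-h)\ne\operatorname{sign}(f_0-h')\}},\ \frac{|h-h'|}{2B}\Big\}.$$
The quantity $P\rho_{h,h'}/p_j$ is a pseudometric on $\mathcal G_j$.

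The classes $\pm\mathcal G_j$ are VC-subgraph, with index bounded in terms of $r$ [20, Lemmas 2.6.15 and 2.6.18]. So the sets $\{h>f_0\}$ and $\{h<f_0\}$ form VC classes. A uniformly bounded VC class has $L^1$ covering numbers at most $(C/\epsilon)^C$ under every probability measure [20, Theorems 2.6.4 and 2.6.7]. Combining the three coverings, $\mathcal G_j$ has a $2^{-l}$-net for our pseudometric with at most $e^{C(l+1)}$ elements.

Put $L=\lceil\log_2n\rceil$. For $0\le l<L$, let $\pi_lh$ be a nearest point of the $l$th net, and let $\pi_Lh=h$. With $\phi_h=\mathbf 1_{D_j}\Gamma_{h,f_0}$, write
$$\phi_h=\phi_{\pi_0h}+\sum_{l=1}^L(\phi_{\pi_lh}-\phi_{\pi_{l-1}h}).$$
Let $\mathcal D_{jl}$, $0\le l\le L$, be the set of possible $l$th terms. Then $|\mathcal D_{jl}|\le e^{C(l+1)}$. For each $\phi\in\mathcal D_{jl}$ there is a function $\rho$ such that
$$|\phi(x,y)|\le2(|[y]_\tau|+B)\rho(x),\qquad0\le\rho\le\mathbf 1_{D_j},\qquad P\rho\le3\cdot2^{-l}p_j.$$

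*Summing over the cells.* Fix $l$, and let $\phi_j$ maximize $v$ on $\mathcal D_{jl}$. The $\phi_j$ have disjoint supports. Put $\Psi=\sum_j|\phi_j|$. Hölder's inequality with $1/3=1/4+1/12$ gives $\|\Psi\|_{L^3(P)}\le C2^{-l/12}$.

Fix $\mathbf i\ne\mathbf i'$, and let $\sigma_j\in\{-1,1\}$ be the sign of $\operatorname{Cov}(\phi_j(Z_{\mathbf i}),\phi_j(Z_{\mathbf i'}))$. Averaging over independent fair signs $\varepsilon_j$,
$$\sum_j|\operatorname{Cov}(\phi_j(Z_{\mathbf i}),\phi_j(Z_{\mathbf i'}))|=\mathbb E_\varepsilon\operatorname{Cov}\Big(\sum_j\varepsilon_j\phi_j(Z_{\mathbf i}),\sum_j\varepsilon_j\sigma_j\phi_j(Z_{\mathbf i'})\Big).$$
Davydov's inequality [17, Chapter 1] states that $|\operatorname{Cov}(F,F')|\le C\alpha(\sigma(F),\sigma(F'))^{1/3}\|F\|_{L^3}\|F'\|_{L^3}$. It bounds the last display by $C\|\mathbf i-\mathbf i'\|^{-\delta/3}2^{-l/6}$. For $\mathbf i=\mathbf i'$, the left side is at most $P\Psi^2\le C2^{-l/6}$.

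Since $\kappa<1/2$, we have $\delta>3N$. Summing over the sites gives $\sum_jv(\phi_j)\le Cn2^{-l/6}$. Hence $\sum_j\sqrt{v(\phi_j)}\le C\sqrt{Kn}\,2^{-l/12}$. By (A.4), the expectation in the lemma is at most
$$C\sum_{l=0}^L\big\{(l+1)2^{-l/12}\sqrt{Kn}+K\tau\ell^N(l+1)^2\big\}.$$
The result follows from (A.2). □

**Proof of Proposition 3.2.** The proof consists of three applications of the next lemma. We write $\operatorname{av}$ for the average over all subsets $E$ of $\{1,\dots,m\}$.

**Lemma 2.** *Let $\mathcal A_E$, $E\subset\{1,\dots,m\}$, be $\sigma$-fields with $\alpha(\mathcal A_E,\mathcal A_{E^c})\le\alpha$ for all $E$. For $k$ in a finite set, let $T_k(E)$ be real $\mathcal A_E$-measurable variables, and let $\mu_k$ be real random variables. Let $G$ be an event. Suppose that*

*(a) on $G$, $\operatorname{av}\exp|T_k(E)-\mu_k|\le4$ for every $k$;*

*(b) $\Pr(T_k(E)>0)\le2^{-8}$ for every $k$ and $E$.*

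*If $\sum_ke^{-\Delta_k}\le1$, then for every $u>0$,*
$$\Pr(\exists k:\ \mu_k\ge\Delta_k+u)\le512\alpha+128e^{-u}+2\Pr(G^c).$$

Tile $\mathbb Z^N$ by the cubes $\ell\mathbf z+\{0,\dots,\ell-1\}^N$, and colour each cube by $\mathbf z$ modulo $2$. There are $2^N$ colours, so it suffices to bound the sum over one colour.

Let $J_1,\dots,J_m$ be the nonempty intersections of $I$ with the cubes of that colour. Put $J(E)=\bigcup_{j\in E}J_j$ and $\mathcal A_E=\mathcal B(J(E))$. These cubes are more than $\ell$ apart, so (2.1) allows us to take $\alpha=An\ell^{-\delta}$.

Let $\varepsilon_j=1$ if $j\in E$ and $\varepsilon_j=-1$ otherwise. Under $\operatorname{av}$, these are independent fair signs. Thus
$$\operatorname{av}\exp\Big|\sum_ja_j\varepsilon_j\Big|\le2e^{1/2}\le4\qquad\text{whenever }\sum_ja_j^2\le1.\tag{A.5}$$

*For statement (i).* Let $F_k(E)=\max_{\phi\in\mathcal C_k}|S_{J(E)}(\phi)|$ and $\sigma=2H\sqrt{n\ell^N}$. Take
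$$T_k(E)=\frac{F_k(E)-2^8R_k}{\sigma},\qquad\mu_k=\operatorname{av}T_k(E).$$
Changing $\varepsilon_j$ changes $T_k$ by at most $2H|J_j|/\sigma$, and the squares of these numbers sum to at most one. With the data held fixed, the bounded differences inequality [21] gives $\operatorname{av}e^{\pm(T_k-\mu_k)}\le e^{1/8}$. So (a) holds everywhere. Condition (b) is Markov's inequality.

Outside the event bounded in Lemma 2, we have $\operatorname{av}F_k\le2^8R_k+\sigma x_k$ for all $k$. Averaging $F_k(\{1,\dots,m\})\le F_k(E)+F_k(E^c)$ over $E$ proves (i).

*For statement (ii).* Put $y_{kj}=S_{J_j}(\phi_k)$, $v_k=v(\phi_k)$ and $b=2H\ell^N$, so that $|y_{kj}|\le b$. Define
$$Q_k(E)=\Big(\sum_{j\in E}y_{kj}^2\Big)^{1/2},\qquad Q_k=Q_k(\{1,\dots,m\}).$$
Both $\mathbb EQ_k(E)^2$ and $\mathbb E(\sum_{j\in E}y_{kj})^2$ are at most $v_k$. First take
$$T_k(E)=\frac{Q_k(E)-16\sqrt{v_k}}b,\qquad\mu_k=\frac{Q_k/\sqrt2-16\sqrt{v_k}}b.$$
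Condition (b) is Chebyshev's inequality. Condition (a) is trivial if $Q_k=0$. Otherwise,
$$|T_k(E)-\mu_k|=\frac{|Q_k(E)^2-Q_k^2/2|}{b\,(Q_k(E)+Q_k/\sqrt2)}\le\frac{|\sum_j\varepsilon_jy_{kj}^2|}{\sqrt2\,bQ_k},$$
and (A.5) gives (a). By Lemma 2, the event
$$G=\{Q_k\le\sigma_k\text{ for all }k\},\qquad\sigma_k:=\sqrt2\,(16\sqrt{v_k}+bx_k),$$
has probability at least $1-512\alpha-128e^{-u}$. Now take
$$T_k(E)=\frac{2|\sum_{j\in E}y_{kj}|-32\sqrt{v_k}}{\sigma_k},\qquad\mu_k=\frac{|\sum_jy_{kj}|-32\sqrt{v_k}}{\sigma_k}.$$
Here $|T_k(E)-\mu_k|\le|\sum_j\varepsilon_jy_{kj}|/\sigma_k$, so (A.5) gives (a) on $G$. Condition (b) is again Chebyshev's inequality. Lemma 2 yields $|\sum_jy_{kj}|\le32\sqrt{v_k}+\sigma_kx_k$ for all $k$, with the required probability. Since $x_k\ge1$, this proves (ii). □

**Proof of Lemma 2.** We begin with the covariance inequality (compare [14]). Let $\chi$ and $\chi'$ take values in the unit ball of a Euclidean space, and be measurable for $\mathcal A_E$ and $\mathcal A_{E^c}$ respectively. Then
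$$\mathbb E\langle\chi,\chi'\rangle\le\langle\mathbb E\chi,\mathbb E\chi'\rangle+8\alpha.\tag{A.6}$$
To see this, it suffices to treat simple variables, constant on partitions $(F_i)$ and $(F'_j)$. Put $c_{ij}=\Pr(F_i\cap F'_j)-\Pr(F_i)\Pr(F'_j)$. For all signs $s_i,s'_j$ we have $|\sum c_{ij}s_is'_j|\le4\alpha$. Grothendieck's inequality says that replacing $s_is'_j$ by inner products of vectors in the unit ball increases such a bound by a factor of less than $2$. This proves (A.6).

Now define
$$W=\sum_ke^{\mu_k-\Delta_k},\qquad W(E)=\sum_ke^{T_k(E)-\Delta_k},\qquad \chi_k(E)=\Big(\frac{e^{T_k(E)-\Delta_k}}{e^u+W(E)}\Big)^{1/2}.$$
The vector $\chi(E)=(\chi_k(E))_k$ is $\mathcal A_E$-measurable, has nonnegative entries, and has norm at most one. Put $\omega=W/(e^u+W)$ and $h=\mathbb E[\omega\mathbf 1_G]$.

*Bounds for fixed data.* On $G$, condition (a) gives $\operatorname{av}W(E)\le4W$ and $\operatorname{av}T_k(E)\ge\mu_k-\log4$. By concavity of $t\mapsto t/(e^u+t)$,
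$$\operatorname{av}\|\chi(E)\|^2\le4\omega.\tag{A.7}$$
The map $E\mapsto E^c$ preserves $\operatorname{av}$. Jensen's inequality, applied to the exponential and then to the logarithm, gives
$$\operatorname{av}\,\chi_k(E)\chi_k(E^c)\ge\exp\big\{\operatorname{av}T_k(E)-\Delta_k-\operatorname{av}\log(e^u+W(E))\big\}\ge\frac{e^{\mu_k-\Delta_k}}{4(e^u+4W)}.$$
Summing over $k$, we find that on $G$,
$$\operatorname{av}\langle\chi(E),\chi(E^c)\rangle\ge\omega/16.\tag{A.8}$$

*Bound for a fixed set $E$.* If $T_k(E)\le0$, then $\chi_k(E)\le e^{-(\Delta_k+u)/2}$. By (b) and Cauchy–Schwarz,
$$\mathbb E\chi_k(E)\le e^{-(\Delta_k+u)/2}+2^{-4}\big(\mathbb E\chi_k(E)^2\big)^{1/2}.$$
Squaring and summing over $k$ gives
$$\|\mathbb E\chi(E)\|^2\le2e^{-u}+2^{-7}\,\mathbb E\|\chi(E)\|^2.\tag{A.9}$$

*Conclusion.* Use (A.8), then (A.6), then (A.9) and (A.7). This gives
$$\frac h{16}\le\operatorname{av}\mathbb E\langle\chi(E),\chi(E^c)\rangle\le8\alpha+\operatorname{av}\|\mathbb E\chi(E)\|^2\le8\alpha+2e^{-u}+\frac{4h+\Pr(G^c)}{128}.$$
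Hence $h\le256\alpha+64e^{-u}+\Pr(G^c)/4$. If $\mu_k\ge\Delta_k+u$ for some $k$, then $\omega\ge1/2$. That event has probability at most $2h+\Pr(G^c)$. □

**Proof of Theorem 3.** Part (i) is Proposition 3.1 for the models $\{f_k\}$, each of size one and weight $\log M$.

For (ii), translate $I$ to $\{0,\dots,n_0-1\}^N$. Put
$$\epsilon=(4Nn)^{-2\delta-N-2},\qquad j_*=\min\Big\{\lfloor\sqrt n\rfloor,\ \Big\lfloor\frac{\log(M/4)}{\log(1/\epsilon)}\Big\rfloor\Big\}.$$
If $M\ge n^C$ with $C$ large, then $j_*\ge1$ and $j_*\ge c\min\{\sqrt n,\log M/\log n\}$.

*A field of fair signs.* Let $\Lambda_{\mathbf z}$, $\mathbf z\in\mathbb Z^N$, be independent, with $\Pr(\Lambda_{\mathbf z}=j)=(1-\epsilon)\epsilon^j$ for $j\ge0$. Let $\eta_{\mathbf i}$ be independent standard normal variables, independent of $\Lambda$. Define
$$G_{\mathbf i}=\eta_{\mathbf i}+n^{-1/2}\sum_{\mathbf z:\ \mathbf i\in\mathbf z+I}\Lambda_{\mathbf z},\qquad\sigma_{\mathbf i}=\operatorname{sign}(G_{\mathbf i}-m_0),$$
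where $m_0$ is the median of $G_{\mathbf i}$. The field $\sigma$ is strictly stationary, and each $\sigma_{\mathbf i}$ is a fair sign.

Let $\Phi$ be the standard normal distribution function, and recall that $\Phi(t)-1/2\ge t/3$ on $[0,1]$. The shift in $G_{\mathbf i}$ is nonnegative and vanishes with probability at least $1-n\epsilon$. Hence $1/2\le\Phi(m_0)\le1/2+n\epsilon$, which gives $0\le m_0\le1/(2\sqrt n)$.

*Its maximal correlations.* Let $\phi$ be a centred, square integrable function of $(G_{\mathbf i})_{\mathbf i\in E}$. Only $D\le n|E|$ of the $\Lambda_{\mathbf z}$ affect these variables. For a configuration $\lambda$ of them, let $w_\lambda$ be its probability and $P_\lambda$ the conditional law of $(G_{\mathbf i})_{\mathbf i\in E}$.

For $\lambda\ne0$, obtain $\lambda^-$ by lowering the first nonzero coordinate of $\lambda$ by one. Then $w_\lambda=\epsilon w_{\lambda^-}$, and each configuration equals $\lambda^-$ for at most $D$ values of $\lambda$. The Gaussian laws $P_\lambda$ and $P_{\lambda^-}$ differ by a shift of norm at most one, so $\int(dP_\lambda/dP_{\lambda^-})^2dP_{\lambda^-}\le e$. By Cauchy–Schwarz,
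$$\sum_{\lambda\ne0}w_\lambda(P_\lambda\phi)^2\le e\,\epsilon\sum_{\lambda\ne0}w_{\lambda^-}P_{\lambda^-}(\phi^2)\le e\,\epsilon D\,\mathbb E\phi^2.$$
If $\epsilon D\le1/2$, then $w_0\ge1/2$. Since $\sum_\lambda w_\lambda P_\lambda\phi=0$, Cauchy–Schwarz bounds $w_0(P_0\phi)^2$ by the left side above. Therefore
$$\operatorname{Var}\mathbb E[\phi\mid\Lambda]\le6\epsilon n|E|\,\mathbb E\phi^2.$$
This bound is trivial if $\epsilon D>1/2$.

Given $\Lambda$, disjoint sets of sites are independent. So the maximal correlation between the restrictions of $\sigma$ to disjoint sets $E$ and $E'$ is at most $\{6\epsilon n\min(|E|,|E'|)\}^{1/2}$. It is zero when $\operatorname{dist}(E,E')>Nn$.

*The $M$ hypotheses.* Put $a=2\Phi(j_*/\sqrt n-m_0)-1$, so that $a\ge j_*/(3\sqrt n)$. Under hypothesis $k$, take the following mutually independent fields:

- $Y$, consisting of independent fair signs;
- $\sigma^{(k)}$, consisting of independent signs with mean $a$;
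- $\sigma^{(l)}$ for $l\ne k$, $l\le M$, each a copy of $\sigma$.

Set $X_{\mathbf i}=M^{-1/2}\sum_{l\le M}Y_{\mathbf i}\sigma^{(l)}_{\mathbf i}e_l$.

The maximal correlation between two vectors made of independent pairs is the largest of the maximal correlations of the pairs [22]. Also, $\alpha$ is at most a quarter of the maximal correlation. Since $\sqrt{\epsilon n}\le(Nn)^{-\delta}$, condition (4.1) follows.

At a single site, the signs $x_l=\sqrt M\langle X,e_l\rangle$ are independent and fair. They are also independent of $\sigma^{(k)}$, and $Y=x_k\sigma^{(k)}$. The $q$-expectile of a sign with mean $t$ is
$$\mathsf e(t)=\frac{2q-1+t}{1+(2q-1)t},\qquad\text{and}\qquad\mathsf e'(t)\ge q(1-q).$$
Hence $f_k=\mathsf e(ax_k)$, and $\|f_k-f_l\|_1\ge q(1-q)a$ for $l\ne k$.

*Testing.* Mark the copy $l\ne k$ if its latent field has $\Lambda_{\mathbf 0}=j_*$, and $\Lambda_{\mathbf z}=0$ for every other $\mathbf z$ such that $\mathbf z+I$ meets $I$. This event has probability
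$$w\ge\epsilon^{j_*}(1-2^Nn\epsilon)\ge\epsilon^{j_*}/2\ge2/M.$$
On $I$, a marked copy has exactly the law of $\sigma^{(k)}$. Mark $k$ as well.

Draw $k$ uniformly, and reveal the set of marks together with the data. The likelihood is the same for every marked value of $k$, and zero for the others. So any test identifies $k$ with probability at most
$$\mathbb E\frac1{1+\operatorname{Bin}(M-1,w)}\le\frac1{Mw}\le\frac12.$$
An estimator at distance less than $q(1-q)a/2$ from $f_k$ identifies $k$. Its maximal risk is therefore at least $q(1-q)a/4$, which proves (ii). □

**Proof of Corollary 4.1.** For $f\in\mathcal C$, choose brackets $g_l(f)\le f\le h_l(f)$ of width $2^{-l}$, with values in $[-1,1]$. Let $\eta=2^{-l_0}$ with $l_0\ge1$. Let $n$ be so large that $L=\lceil\log_2(\sqrt n\log n)\rceil$ exceeds $l_0$. Then
$$|S_I(f-g_L(f))|\le|S_I(h_L(f)-g_L(f))|+n2^{-L}.$$
It remains to control three kinds of functions:

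- $g_{l_0}(f)-g_{l_0}(f')$ with $P|f-f'|\le\eta$, at level $l_0$;
- $g_l(f)-g_{l-1}(f)$, at level $l$, for $l_0<l\le L$;
- $h_L(f)-g_L(f)$, at level $L$.

Level $l$ contains at most $\exp(C2^{\gamma l})$ functions $\phi$, each with $|\phi|\le2$ and $P|\phi|\le3\cdot2^{-l}$. Their covariances are bounded by $C\min\{2^{-l},\|\mathbf i-\mathbf i'\|^{-\delta}\}$. Hence $v(\phi)\le Cn2^{-l(1-N/\delta)}$.

Apply Proposition 3.2(ii) with weights $C2^{\gamma l}+l$, with $u=l_0$ and with $\ell=\lceil n^{3/\delta}\rceil$. Outside an event of probability $C(n^{-2}+e^{-l_0})$, the supremum in the corollary, divided by $\sqrt n$, is at most
$$C\sum_{l\ge l_0}2^{l(\gamma-1/2+N/(2\delta))}+Cn^{\gamma+3N/\delta-1/2}\log^{2\gamma}n+\frac2{\log n}.$$
Both exponents are negative. Let $n\to\infty$, and then let $l_0\to\infty$. □
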